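# Square-root sample bounds for least-squares problems with stochastic uncertainty on symmetric convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed to solve a least-squares (LS) problem with $n$ unknowns and random matrix data by minimizing the empirical mean of the residual. Following Calafiore and Dabbene, we assume that the solution lies in a known set, accept an empirical minimizer only if it falls in that set, and measure accuracy relative to the variation of the residual over it. The set may be any symmetric convex body, and is described by the constant $\kappa\in[1,n]$ that governs mirror descent on it. We prove that
$$O\left(\frac{\sqrt{\kappa n}}{\varepsilon}+\frac{\kappa+\ln(1/\alpha)}{\varepsilon^2}\right)$$
samples make every accepted minimizer $\varepsilon$-suboptimal with probability $1-\alpha$. In the worst case over sets and distributions, this order is optimal for large $n$, small $\varepsilon$, $\alpha\le1/2$ and $\ln n\le\kappa\le n/\ln n$. For each fixed $\kappa>1$, some sets still require a power of $n$, with any exponent below $1/2-1/(2\kappa)$. These lower bounds use problems with several empirical minimizers. For $\kappa\ge\ln^2n$, we recover the term $\sqrt{\kappa n}/\varepsilon$, up to a factor $\ln^2n$, with a unique minimizer.

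*Keywords:* Least-squares; Uncertainty; Sample complexity; Lower bounds; Random matrices; Mirror descent

## 1. Introduction

Consider a linear system whose data $A(\delta)\in\mathbb R^{m,n}$, $y(\delta)\in\mathbb R^m$ depend on a random parameter $\delta$. The problem of least-squares with stochastic uncertainty (LSSU) is to minimize
$$\phi(x)\doteq E_\delta[f(x,\delta)],\qquad f(x,\delta)\doteq\|A(\delta)x-y(\delta)\|^2 .$$
When the expectation is not available, one can draw independent samples $\delta^{(1)},\dots,\delta^{(N)}$ and compute a minimizer $\hat x_N\in\mathbb R^n$ of the empirical mean
$$\hat\phi(x)\doteq\frac1N\sum_{t=1}^Nf(x,\delta^{(t)}).$$

Calafiore and Dabbene [7] gave a finite sample guarantee for this method. Suppose that a minimizer of $\phi$ lies in an a-priori set $\mathcal X$, over which $f$ varies by at most $V$. They proved that a sample of size
$$O\left(\frac{n\ln(1/\varepsilon)+\ln(1/\alpha)}{\varepsilon^2}\right)\tag{1}$$
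ensures, with probability $1-\alpha$, that $\hat x_N$ is $\varepsilon V$-suboptimal whenever it belongs to $\mathcal X$. Their set is a Euclidean ball, but their proof does not use its shape. Boxes, $\ell_1$ balls and other descriptions of prior knowledge are equally admissible. They also compared (1) with stochastic gradient (SG) bounds, which depend on the geometry of the problem and not directly on $n$. This raises the question of how much of the factor $n$ is needed when the geometry of $\mathcal X$ is favorable to SG methods.

Later work points in two directions. Let $\kappa$ be the constant, recalled in Section 1.1, for which the mirror descent form of SG succeeds with $O(\kappa/\varepsilon^2)$ samples [15,16]. For general convex losses, the theorem of Carmon, Livni and Yehudayoff [8] improves (1) to
$$O\left(\frac{n\ln(1/\varepsilon)}{\varepsilon}+\frac{\kappa+\ln(1/\alpha)}{\varepsilon^2}\right).\tag{2}$$
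This is the best earlier bound we know of in these parameters. For that class of losses, linear growth in $n$ is unavoidable even on the Euclidean ball [11], and even when the empirical minimizer is unique [6]. The losses in those examples are not quadratic.

For quadratic losses, the dimension is known to matter little in two cases. If $\mathcal X$ is a Euclidean ball, matrix concentration [19] makes the dependence on $n$ at most logarithmic. If $m=1$ and the norm of $\mathcal X$ is 2-uniformly convex, the estimates of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [12] are dimension-free. Less is known when matrices of high rank are combined with a non-Euclidean set; see [2] for $\ell_p$ balls with $p\ge2$.

In this paper we show that the worst case for LSSU lies between these two behaviors. For every symmetric convex body, a sample size of order
$$\frac{\sqrt{\kappa n}}{\varepsilon}+\frac{\kappa+\ln(1/\alpha)}{\varepsilon^2}\tag{3}$$
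is sufficient. For large $n$, small $\varepsilon$ and $\alpha\le1/2$, we prove three lower bounds on specially constructed sets.

- If $\ln n\le\kappa\le n/\ln n$, then (3) is necessary, up to an absolute constant, for a guarantee that covers every empirical minimizer in $\mathcal X$, as that of [7] does.
- For every fixed $\kappa>1$, such a guarantee requires order $n^\gamma/\varepsilon$ samples, for any $\gamma<1/2-1/(2\kappa)$. Thus the logarithmic behavior of the ball, which has $\kappa=1$, does not extend to any larger value of $\kappa$.
- If $\ln^2n\le\kappa\le n$, order $\sqrt{\kappa n}/(\varepsilon\ln^2n)$ samples can be necessary even when $\hat x_N$ is unique.

Section 1.1 fixes the setting. Section 2 treats a case with a closed form solution, which accounts for the second term of (3). The upper bound is Theorem 2 in Section 3, and it is compared with SG in Section 3.1. Section 4 constructs the difficult sets and determines the sample complexity. Section 5 gives the example with a unique solution, and Section 6 concludes.

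### 1.1. Notation and assumptions

The Euclidean norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences. "Large $n$" means larger than an absolute constant, unless stated otherwise.

The set $\mathcal X\subset\mathbb R^n$ is compact and convex, has nonempty interior, and is symmetric about a point which we take as the origin. It is the unit ball of a norm $\|\cdot\|_{\mathcal X}$, with dual norm $\|g\|_*\doteq\max_{x\in\mathcal X}g^{\rm T}x$.

A *problem on $\mathcal X$* consists of bounded measurable data $A(\delta),y(\delta)$, with any number of rows, a distribution for $\delta$, and a constant $V>0$. We require that $\phi$ attain its minimum over $\mathbb R^n$ at some $x^*\in\mathcal X$, and that
$$f(x,\delta)-f(x',\delta)\le V\qquad\text{for all }x,x'\in\mathcal X\text{ and all }\delta .$$
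The relative error of $x$ is
$$\operatorname{err}(x)\doteq\frac{\phi(x)-\phi(x^*)}{V}.$$
Our examples use finitely supported distributions. Each can also be realized with a uniform scalar parameter and piecewise constant data.

**Definition 1.** The set $\mathcal X$ is *$\kappa$-regular* if there is a continuous function $\omega:\mathcal X\to[0,\kappa/2]$ such that, for $x,x'\in\mathcal X$ and $\lambda\in[0,1]$,
$$\omega(\lambda x+(1-\lambda)x')\le\lambda\omega(x)+(1-\lambda)\omega(x')-\tfrac12\lambda(1-\lambda)\|x-x'\|_{\mathcal X}^2.\tag{4}$$

For $1<p\le2$, the function $\|x\|_p^2/(2(p-1))$ satisfies (4) on the whole space with respect to $\|\cdot\|_p$; see [1]. Hence the $\ell_p$ ball is $1/(p-1)$-regular, and the $\ell_1$ ball is $O(\ln n)$-regular. By John's ellipsoid theorem, every $\mathcal X$ is $n$-regular.

**Definition 2.** The sample complexity $N^*(n,\kappa,\varepsilon,\alpha)$ is the least $N_0$ with the following property. For every $N\ge N_0$ and every problem on a $\kappa$-regular set $\mathcal X\subset\mathbb R^n$, with probability at least $1-\alpha$, all minimizers of $\hat\phi$ over $\mathbb R^n$ that belong to $\mathcal X$ have relative error at most $\varepsilon$.

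We use the Hoeffding and Chernoff inequalities and the following standard facts [20].

*Sudakov–Fernique inequality.* If two centered Gaussian processes satisfy $E(X_x-X_{x'})^2\le E(Y_x-Y_{x'})^2$ for all $x,x'$, then $E\sup X_x\le E\sup Y_x$.

*Bounded differences.* Suppose that a function of $N$ independent variables changes by at most $b$ when one variable is changed. Then it exceeds its mean by more than $b\sqrt{N\ln(1/\alpha)/2}$ with probability at most $\alpha$.

*Norm of a random vector.* Let $X\in\mathbb R^D$ have independent coordinates, each a linear combination of independent random signs with variance at most $\sigma^2$. Then $E\exp(X_i^2/(4\sigma^2))\le\sqrt2$, and hence
$$\Pr\{\|X\|>t\}\le2^{D/2}e^{-t^2/(4\sigma^2)}.\tag{5}$$

## 2. Closed form lower bounds for a fixed regression matrix

We begin with the case in which only $y$ is uncertain. Let $\mu>0$, let $\delta\in\mathbb R^n$ have mean zero, and take $A=\sqrt\mu I$, $y=\delta/\sqrt\mu$. Up to a term independent of $x$, the residual is $\mu\|x\|^2-2\delta^{\rm T}x$. Therefore
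$$x^*=0,\qquad\phi(x)-\phi(x^*)=\mu\|x\|^2,\qquad\hat x_N=\frac{S}{N\mu},\quad S\doteq\sum_{t=1}^N\delta^{(t)}.$$
The next bounds are of the usual mean estimation type. We include them because Definition 2 requires the bad solution to fall in $\mathcal X$.

**Theorem 1.** (a) *Let $n$ be large, $1\le\kappa\le n/\ln n$ and $N\ge n$. There is a problem on a $\kappa$-regular set such that, with probability at least $3/4$, $\hat x_N\in\mathcal X$ and $\operatorname{err}(\hat x_N)\ge c\sqrt{\kappa/N}$.*

(b) *Let $10/\sqrt N\le\mu\le1/2$. There is a problem on the Euclidean unit ball such that, with probability at least $e^{-\mu^2N}$, $\hat x_N\in\mathcal X$ and $\operatorname{err}(\hat x_N)\ge\mu/20$.*

**Proof.** (a) Put $d=\lfloor\kappa\rfloor$ and $b=\lfloor n/d\rfloor\ge\lfloor\ln n\rfloor$. Split the coordinates into $d$ groups of size at least $b$, and let $\mathcal X$ be the product of their Euclidean unit balls. The function $\|x\|^2/2$ shows that $\mathcal X$ is $\kappa$-regular.

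To generate $\delta$, choose a group uniformly and fill its first $b$ coordinates with independent values $\pm b^{-1/2}$, leaving all other coordinates zero. Let $\mu=7/\sqrt{Nd}$. Since $\mu d+4\le11$, we may take $V=11$.

Let $N_i$ count the samples in group $i$. By Chernoff's inequality, all $N_i\le3N/d$ except with probability at most $de^{-N/d}\le1/\ln n$. Given these counts, (5) shows that, except with probability at most $de^{-3b}$, the part of $S$ in each group $i$ has norm at most $4\sqrt{N_i}$. As $4\sqrt{3N/d}\le N\mu$, these events imply $\hat x_N\in\mathcal X$.

Finally, $\|S\|^2$ has mean $N$ and variance $2N(N-1)/(db)$. Thus $\|S\|^2\ge N/2$ except with probability at most $16/n$, and in that case
$$\operatorname{err}(\hat x_N)=\frac{\|S\|^2}{11N^2\mu}\ge\frac1{154}\sqrt{\frac dN}.$$
The three exceptional probabilities tend to zero as $n\to\infty$.

(b) Let $\delta=\pm(1,0,\dots,0)^{\rm T}$ with equal probabilities, and take $V=5$. Both conclusions hold when $\mu N/2\le S_1\le\mu N$. This interval contains at least $\mu N/4-1\ge\sqrt{2N}$ possible values of $S_1$. By the standard entropy lower bound on binomial coefficients, each has probability at least $(2N)^{-1/2}e^{-\mu^2N}$. □

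## 3. Barrier approach to empirical mean minimization

When $A$ is uncertain, the samples may also underestimate the curvature of $\phi$. Write
$$A_t\doteq A(\delta^{(t)}),\qquad H\doteq E[A^{\rm T}A],\qquad\hat H\doteq\frac1N\sum_{t=1}^NA_t^{\rm T}A_t.$$
Our task is to bound $x^{\rm T}\hat Hx$ from below, uniformly on $\mathcal X$.

Notice first that, for $x\in\mathcal X$,
$$\|A(\delta)x\|^2\le V,\qquad\|\nabla_xf(x,\delta)\|_*\le2V.\tag{6}$$
Indeed, omitting $\delta$, we have $\|Ax\|^2=\frac12[f(x)+f(-x)]-f(0)$. Also, for $u\in\mathcal X$,
$$u^{\rm T}\nabla f(x)=2(Au)^{\rm T}Ax-2y^{\rm T}Au\le\|Ax\|^2+f(u)-f(0).$$

Regularity enters only through the following known inequality; see, for instance, [13].

**Lemma 1.** *If $\mathcal X$ is $\kappa$-regular and $\xi_t$ are independent, centered, square integrable vectors, then*
$$E\Big\|\sum_t\xi_t\Big\|_*\le\Big(\kappa\sum_tE\|\xi_t\|_*^2\Big)^{1/2}.$$

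**Proof.** Let $\omega^*(g)=\max_{x\in\mathcal X}[g^{\rm T}x-\omega(x)]$, with maximizer $x(g)$. By (4), $g^{\rm T}x-\omega(x)\le\omega^*(g)-\frac12\|x-x(g)\|_{\mathcal X}^2$, so
$$\omega^*(g+g')\le\omega^*(g)+x(g)^{\rm T}g'+\tfrac12\|g'\|_*^2.\tag{7}$$
Moreover, $\omega^*(0)\le0$ and $\omega^*(g)\ge\|g\|_*-\kappa/2$. Adding the vectors $\lambda\xi_t$ one at a time gives
$$\lambda E\Big\|\sum_t\xi_t\Big\|_*\le\frac\kappa2+\frac{\lambda^2}2\sum_tE\|\xi_t\|_*^2.$$
Optimize over $\lambda>0$. □

The main step is the next lemma, which does not involve $\mathcal X$. It says that $h$ samples capture the curvature up to a remainder that occupies, on average, only $O(n/h)$ rows of a new sample. The proof combines the barrier idea of [4,18] with the log-determinant potential familiar from recursive LS [14].

**Lemma 2** (*Splitting of the curvature*). *Let $A,A_1,\dots,A_h$ be independent copies of a bounded random matrix in $\mathbb R^{m,n}$. There are matrix functions $W_t(\cdot)$, determined by $A_1,\dots,A_{t-1}$ and satisfying $0\preceq W_t\preceq I_m$, such that*
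$$hH\preceq4\sum_{t=1}^hA_t^{\rm T}A_t+2\sum_{t=1}^hR_t,\qquad\sum_{t=1}^hE\operatorname{tr}W_t(A)\le6n,\tag{8}$$
*where $R_t\doteq E_A[A^{\rm T}W_t(A)A]$ and the first inequality holds almost surely.*

**Proof.** Almost surely $A$ vanishes on the nullspace of $H$. Restricting to its orthogonal complement, we may assume $H\succ0$. Starting from $P_0=hH/4$, define
$$W_t(A)=A(P_{t-1}+A^{\rm T}A)^{-1}A^{\rm T},\qquad P_t=P_{t-1}+A_t^{\rm T}A_t-\tfrac12(H-R_t).$$

Suppose $P=P_{t-1}\succ0$. Then $0\preceq W_t\preceq I$. Put $Z=P^{-1/2}A^{\rm T}AP^{-1/2}$, and define $Z_t$ in the same way from $A_t$. Since $Z-Z(I+Z)^{-1}Z=Z(I+Z)^{-1}$, we have
$$Y\doteq P^{-1/2}(H-R_t)P^{-1/2}=E_A[Z(I+Z)^{-1}].$$
Thus $0\preceq Y\preceq I$ and $\operatorname{tr}Y=E_A\operatorname{tr}W_t(A)$. In particular $P_t\succeq P_{t-1}/2\succ0$, so the recursion is well defined. Expanding $P_h\succ0$ gives the first inequality in (8).

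For the second, use $(I-Y/2)^{-1}\succeq I$ to write
$$\begin{aligned}
\ln\det P_t-\ln\det P_{t-1}
&=\ln\det(I-Y/2)+\ln\det\big(I+Z_t^{1/2}(I-Y/2)^{-1}Z_t^{1/2}\big)\\
&\ge\ln\det(I-Y/2)+\ln\det(I+Z_t)\\
&\ge-(\ln2)\operatorname{tr}Y+\operatorname{tr}[Z_t(I+Z_t)^{-1}].
\end{aligned}$$
The last step uses $\ln(1-u/2)\ge-u\ln2$ on $[0,1]$ and $\ln(1+u)\ge u/(1+u)$. Given $A_1,\dots,A_{t-1}$, the last line has expectation $(1-\ln2)\operatorname{tr}Y$.

Since $R_t\preceq H$, we have $EP_h\preceq P_0+hH=5P_0$. Summing over $t$ and using concavity of $\ln\det$, we obtain
$$(1-\ln2)\sum_tE\operatorname{tr}W_t(A)\le n\ln5.$$
The claim follows because $\ln5/(1-\ln2)<6$. □

A second batch of samples controls the remainder.

**Lemma 3.** *For every problem on a $\kappa$-regular set and every $N\ge2$,*
$$E\sup_{x\in\mathcal X}\big(x^{\rm T}Hx-12x^{\rm T}\hat Hx\big)\le78V\frac{\sqrt{\kappa n}}N.$$

**Proof.** Rescale so that $V=1$. Apply Lemma 2 with $h=\lfloor N/2\rfloor\ge N/3$, and set
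$$B_t=W_t(A_{h+t})^{1/2}A_{h+t},\qquad D=\sup_{x\in\mathcal X}\sum_{t=1}^h\big(x^{\rm T}R_tx-\|B_tx\|^2\big)\ge0.$$
As $\|B_tx\|\le\|A_{h+t}x\|$, inequality (8) yields
$$x^{\rm T}Hx\le12x^{\rm T}\hat Hx+6D/N,\qquad x\in\mathcal X.\tag{9}$$

Given the first $h$ samples, the $B_t$ are independent and $E[B_t^{\rm T}B_t]=R_t$. Symmetrization with independent standard Gaussian variables $g_t$ therefore gives
$$ED\le\sqrt{2\pi}\,E\sup_{x\in\mathcal X}\sum_tg_t\|B_tx\|^2.$$
By (6), $\big|\|B_tx\|^2-\|B_tx'\|^2\big|\le2\|B_t(x-x')\|$ on $\mathcal X$. Let $\zeta_t$ be independent standard Gaussian vectors in $\mathbb R^m$. The Sudakov–Fernique inequality, applied conditionally on all samples, gives
$$ED\le2\sqrt{2\pi}\,E\Big\|\sum_tB_t^{\rm T}\zeta_t\Big\|_*.$$

Again by (6), $\|B_t^{\rm T}\zeta_t\|_*^2\le\zeta_t^{\rm T}W_t(A_{h+t})\zeta_t$. By (8), the expectations of these quantities sum to at most $6n$. Applying Lemma 1 conditionally on the samples, and then Jensen's inequality, we get
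$$ED\le2\sqrt{2\pi}\sqrt{6\kappa n}\le13\sqrt{\kappa n}.$$
Substitute this into (9). □

We can now prove the upper bound.

**Theorem 2.** *Consider a problem on a $\kappa$-regular set $\mathcal X\subset\mathbb R^n$, and let $N\ge2$, $\alpha\in(0,1)$. With probability at least $1-\alpha$, every $x\in\mathcal X$ with $\hat\phi(x)\le\hat\phi(x^*)$ satisfies*
$$\operatorname{err}(x)\le312\frac{\sqrt{\kappa n}}N+48\sqrt{\frac\kappa N}+17\sqrt{\frac{\ln(1/\alpha)}N}.\tag{10}$$
*In particular, for $\varepsilon\in(0,1)$, $N^*(n,\kappa,\varepsilon,\alpha)$ is at most an absolute constant times* (3).

**Proof.** Take $V=1$ and define
$$G=\sup_{x\in\mathcal X}\big\{\phi(x)-\phi(x^*)-12[\hat\phi(x)-\hat\phi(x^*)]\big\}.$$
Every $x$ in the statement has error at most $G$. Write $x=x^*+2u$, so that $u\in\mathcal X$. Since $\nabla\phi(x^*)=0$, the expression in braces equals
$$4\big(u^{\rm T}Hu-12u^{\rm T}\hat Hu\big)-24u^{\rm T}\nabla\hat\phi(x^*).$$
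Lemma 1 and (6) give $E\|\nabla\hat\phi(x^*)\|_*\le2\sqrt{\kappa/N}$. Together with Lemma 3, this bounds $EG$ by the first two terms of (10). Changing one sample changes $G$ by at most $24/N$, and the bounded differences inequality supplies the third term. □

**Remark 1.** The theorem also covers minimizers of $\hat\phi$ constrained to $\mathcal X$. Since one can always take $\kappa\le n$, its order is never worse than (1) or (2). The numerical constants have not been optimized.

**Remark 2.** The choice $W_t=I_m$ satisfies the first inequality of (8), with total trace $hm$. The first term of (10) can therefore be replaced by $C\sqrt{\kappa m/N}$. It follows that, at a fixed confidence level, a constant error at $N$ of order $\sqrt{\kappa n}$ requires at least order $\sqrt{n/\kappa}$ rows. The example of Theorem 3(a) has this number of rows.

### 3.1. Comparison with the stochastic gradient approach

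We recall the standard guarantee for mirror descent, in its dual averaging form [15,16]. With $x(\cdot)$ as in Lemma 1 and $\lambda=\sqrt{\kappa/N}/(2V)$, let
$$x^{(t)}=x\Big(-\lambda\sum_{l<t}g^{(l)}\Big),\qquad g^{(t)}=\nabla_xf(x^{(t)},\delta^{(t)}).$$
Inequalities (6) and (7) give $\sum_t(x^{(t)}-x^*)^{\rm T}g^{(t)}\le2V\sqrt{\kappa N}$. By convexity and Azuma's inequality, with probability $1-\alpha$ the average iterate has relative error at most
$$C\sqrt{\frac{\kappa+\ln(1/\alpha)}N}.\tag{11}$$
Thus SG pays only the second term of (3), although it needs to know $\omega$ and $V$. We show next that empirical minimization can really incur the first term.

## 4. Coding approach to lower bounds

As in [17,11], we use solutions that are large only on parts of the problem missed by the sample. With a quadratic loss, such solutions have large Euclidean norm. The difficulty is to place exponentially many of them in a set with small $\kappa$.

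Call a finite family of vectors $x_s\in\mathbb R^n$ *$(j,\beta)$-spread* if, for every $z\in\mathbb R^n$, at most $j$ indices satisfy
$$|z^{\rm T}x_s|>\beta\|z\|.$$
This is a list decoding property. The next lemma turns it into regularity, with no dependence on the size of the family. Its sparsity step is modeled on the usual bound for the support of a Lasso solution [5].

**Lemma 4** (*Regular sets from spread families*). *Let the columns $x_s$ of a matrix $Q$ be $(j,\beta)$-spread, with $j\ge1$. For $q\ge2$, put $p=q/(q-1)$ and $\Lambda=(2j)^{1/q}$. Then*
$$\mathcal X=\{z+Qa:\ \|z\|^2+\|a\|_p^2\le1,\ \|a\|_1\le\Lambda\}\tag{12}$$
*contains the Euclidean unit ball and every $x_s$. It is $\kappa$-regular whenever*
$$\sqrt\kappa\ge\sqrt{q-1}+2\beta\Lambda.\tag{13}$$

**Proof.** The inclusions, compactness, convexity and symmetry are immediate. Put $\theta=\beta\sqrt\kappa$ and
$$\omega(x)=\min_a\Big\{\frac12\|x-Qa\|^2+\frac{q-1}2\|a\|_p^2+\theta\|a\|_1\Big\}.$$
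This function is finite and convex on $\mathbb R^n$, hence continuous. By (13), on $\mathcal X$ we have
$$0\le\omega\le(q-1)/2+\theta\Lambda\le\kappa/2.$$

For $x\in\mathcal X$, let $a$ attain the minimum and put $z=x-Qa$. Then $\|z\|\le\sqrt\kappa$. If $a_s\ne0$, differentiation in $a_s$ gives
$$|z^{\rm T}x_s|=\theta+(q-1)\|a\|_p^{2-p}|a_s|^{p-1}>\theta\ge\beta\|z\|.$$
Hence $a$ has at most $j$ nonzero entries.

Let $a',z'$ correspond to another point $x'\in\mathcal X$. Then $a-a'$ has at most $2j$ nonzero entries, so $\|a-a'\|_1\le\Lambda\|a-a'\|_p$. It follows from (12) that
$$\|x-x'\|_{\mathcal X}^2\le\|z-z'\|^2+\|a-a'\|_p^2.\tag{14}$$
Now bound $\omega(\lambda x+(1-\lambda)x')$ by evaluating its objective at $\lambda a+(1-\lambda)a'$. Since $q-1=1/(p-1)$, the strong convexity recalled after Definition 1 gives (4) with the right-hand side of (14) in place of $\|x-x'\|_{\mathcal X}^2$. By (14), this implies (4). □

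For the next lemma, let $km\le n$, and let $\Pi_i\in\mathbb R^{m,n}$ select the $i$th block of $m$ coordinates, $i=1,\dots,k$.

**Lemma 5.** *There is a $(m,4\sqrt{k/m})$-spread family $x_s$, $s\in\{0,1\}^k$, with $\|\Pi_ix_s\|=s_i$ for all $i,s$. If $k\le m$, it can be chosen so that its matrix $Q$ also satisfies*
$$\|\Pi_iQa\|\le10\big(\|a\|+\sqrt{k/m}\,\|a\|_1\big)\qquad\text{for all }i,a.\tag{15}$$

**Proof.** For each pair $i,s$ with $s_i=1$, fill block $i$ of $x_s$ with independent values $\pm m^{-1/2}$. Set all other entries to zero.

If the spread property fails, some signed sum of $m$ distinct columns has norm greater than $4\sqrt{km}$. Each such sum has at most $km$ nonzero coordinates, which are independent and have variance at most one. There are at most $2^{(k+1)m}\le4^{km}$ sums. By (5), the probability of failure is at most $(4\sqrt2e^{-4})^{km}<1/4$.

Suppose $k\le m$, and put $r=\lceil m/k\rceil$, so that $r\le m$ and $kr\le2m$. For each nonempty set of at most $r$ indices, take a $1/2$-net, of size at most $5^r$, of the unit vectors supported there. By (5), the probability that $\|\Pi_iQa\|>5$ for some $i$ and some net point $a$ is at most
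$$k\,2^{kr}5^r2^{m/2}e^{-25m/4}\le(40\sqrt2e^{-25/4})^m<1/4.$$
Outside this event, $\|\Pi_iQa\|\le10\|a\|$ whenever $a$ has at most $r$ nonzero entries.

Split a general $a$ into groups of $r$ entries, in order of decreasing magnitude. The Euclidean norm of each group after the first is at most $r^{-1/2}$ times the $\ell_1$ norm of the preceding group. Summing over the groups gives (15). □

The remaining examples all use the same distribution. Given $k$ and $N$, let $\delta\in\{0,1,\dots,k\}$ satisfy
$$\Pr\{\delta=i\}=\frac\rho k\quad(1\le i\le k),\qquad\rho\doteq\min\Big\{1,\frac k{16N}\Big\}.\tag{16}$$
Define $\hat s\in\{0,1\}^k$ by $\hat s_i=1$ if and only if $i$ does not occur in the sample, and let $|s|$ denote Hamming weight. The expected number of nonzero samples is at most $k/16$, so Markov's inequality gives
$$\Pr\{|\hat s|\ge3k/4\}\ge3/4.\tag{17}$$

**Theorem 3.** (a) *Let $n$ be large and $\ln n\le\kappa\le n$. There is a $\kappa$-regular set $\mathcal X\subset\mathbb R^n$ with the following property. For every $N$ there is a problem on $\mathcal X$ such that, with probability at least $3/4$, some minimizer $\hat x_N$ of $\hat\phi$ over $\mathbb R^n$ belongs to $\mathcal X$ and satisfies*
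$$\operatorname{err}(\hat x_N)\ge c\min\{1,\sqrt{\kappa n}/N\}.$$

(b) *Fix $\kappa>1$ and $0<\gamma<1/2-1/(2\kappa)$. For $n\ge n_0(\kappa,\gamma)$, the same statement holds with the lower bound $c\min\{1,n^\gamma/N\}$.*

**Proof.** We apply Lemma 4 to the family of Lemma 5, with $m=\lfloor n/k\rfloor$, $\beta=4\sqrt{k/m}$ and $\Lambda=(2m)^{1/q}$. We first choose $k,q$ so that (13) holds and
$$\|\Pi_ix\|\le C\qquad\text{for all }i\text{ and all }x\in\mathcal X.\tag{18}$$

In case (a), take $q=1+\kappa/4$ and $k=\lfloor c_0\sqrt{\kappa n}\rfloor$, where $c_0$ is a small absolute constant. Then $\Lambda\le(2n)^{4/\ln n}\le e^8$ and $\beta\le6c_0\sqrt\kappa$, so (13) holds. Also $\|\Pi_i(z+Qa)\|\le\|z\|+\|a\|_1\le1+\Lambda$, which is (18).

In case (b), choose $q\in(2,\kappa+1)$ with $\gamma<(q-2)/(2q-2)$, and take $k=\lceil n^\gamma\rceil$. For large $n$ we have $k\le m$, and
$$(\beta\Lambda)^2=O\big(n^{\gamma-(1-\gamma)(1-2/q)}\big)\longrightarrow0.$$
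Since $q-1<\kappa$, condition (13) eventually holds. By (15) and $\|a\|\le\|a\|_p$, we have $\|\Pi_ix\|\le1+10(1+\beta\Lambda/4)$ on $\mathcal X$, which gives (18).

In both cases use the distribution (16), with
$$A(0)=0,\qquad A(i)=\Pi_i,\qquad y=0.$$
Then $x^*=0$, and by (18) we may take $V$ to be an absolute constant. The vector $x_{\hat s}\in\mathcal X$ vanishes on every sampled block. Hence $\hat\phi(x_{\hat s})=0$, and $x_{\hat s}$ is an empirical minimizer. On the event in (17),
$$\phi(x_{\hat s})-\phi(x^*)=\rho|\hat s|/k\ge3\rho/4.\qquad\square$$

### 4.1. The sample complexity

The preceding results determine $N^*$ simultaneously in its four parameters.

**Theorem 4.** *There are absolute constants $n_0,\varepsilon_0,c,C>0$ such that, for $n\ge n_0$, $\ln n\le\kappa\le n/\ln n$, $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/2$,*
$$c\le\frac{N^*(n,\kappa,\varepsilon,\alpha)}{\sqrt{\kappa n}/\varepsilon+(\kappa+\ln(1/\alpha))/\varepsilon^2}\le C.$$

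**Proof.** The upper bound is Theorem 2. For the lower bound, it suffices to treat each of the three terms separately.

Theorem 3(a), with $N$ a small constant multiple of $\sqrt{\kappa n}/\varepsilon$, gives $N^*\ge c\sqrt{\kappa n}/\varepsilon$.

Next put $N=\lfloor c_1\kappa/\varepsilon^2\rfloor$, with $c_1$ small. If $N\ge n$, Theorem 1(a) gives $N^*>N$. Otherwise $\kappa/\varepsilon^2\le c_1^{-1/2}\sqrt{\kappa n}/\varepsilon$, and the first bound applies. In either case $N^*\ge c\kappa/\varepsilon^2$.

If $\ln(1/\alpha)<400$, the last term is absorbed by this bound. Otherwise apply Theorem 1(b) with $\mu=21\varepsilon$ and $N=\lfloor\ln(1/\alpha)/(2\mu^2)\rfloor$. Then $N\mu^2\ge100$, and an accepted solution has error greater than $\varepsilon$ with probability at least $\sqrt\alpha>\alpha$. □

## 5. An example with a unique solution

In Theorem 3 the origin is also an empirical minimizer, and a pseudo-inverse would select it. One might therefore suspect that a good choice among minimizers removes the square-root term. We now rule this out, up to logarithmic factors. In the example below every $A(\delta)$ has full column rank, so the recursive LS algorithm of [7] applies and returns the only minimizer.

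The bad vectors must now arise as solutions of normal equations, so we can no longer choose them independently. We generate them by a scalar switched system. Given labels $i_1,\dots,i_n\in\{1,\dots,k\}$ and $s\in\{0,1\}^k$, let
$$\chi_0(s)=1,\qquad\chi_t(s)=(-1)^{s_{i_t}}\chi_{t-1}(s).$$
With $\nu=n/k$, define
$$(x_s)_t\doteq\frac{\chi_{t-1}(s)-\chi_t(s)}{2\sqrt\nu}=\frac{s_{i_t}\chi_{t-1}(s)}{\sqrt\nu},\qquad t=1,\dots,n.\tag{19}$$

The sequences $\chi(s)$ form a repeat-accumulate code [10]. To show that the vectors (19) are spread, we use Maurey's sampling argument, which is applied to random linear codes in [9], and a pigeonhole argument over distances of the kind used in [3].

**Lemma 6.** *Let $n$ be large and $2\le k\le n/\ln^2n$. There is a choice of labels, each occurring between $\nu/2$ and $2\nu$ times, for which the vectors* (19) *with $|s|\ge3k/4$ are $(j,\beta)$-spread, where*
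$$j=n^{4\lceil\log_2k\rceil},\qquad\beta=\frac{Ck\ln^2n}{\sqrt n}.$$

**Proof.** Draw the labels independently and uniformly. By Chernoff's inequality, the condition on their frequencies fails with probability at most $2ke^{-\nu/8}=o(1)$.

*Step 1: choice of the labels.* Let $r$ range over the powers of two in $[1,k]$, and $u$ over the powers of two in $[n^{-1/2},1]$. For each pair, put
$$h=\lceil(2k/r)\ln n\rceil,\qquad L=\lceil64u^{-2}\ln n\rceil.$$
A *test sequence* for this pair is a function of the labels of the form
$$\psi_t=\frac1L\sum_{l=1}^L\sigma_l\chi_t(s^{(l)}),\qquad\sigma_l=\pm1,\quad|s^{(l)}|\le2r.$$
There are at most $(2(k+1)^{2r})^L\le n^{3rL}$ of them. For $h\le t\le n$, let $I_t$ be the indicator of $|\psi_t|>u/2$, and put
$$\pi_t(\psi)=E[I_t\mid i_1,\dots,i_{t-h}].$$
We have $E[e^{I_t}\mid i_1,\dots,i_{t-h}]\le e^{2\pi_t}$. Successive conditioning shows that $E\exp\sum_t(I_t-2\pi_t)\le1$ when the sum runs over one residue class modulo $h$. That sum therefore exceeds $6rL\ln n$ with probability at most $n^{-6rL}$.

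Take a union bound over the test sequences, the at most $n$ nonempty classes, and the $O(\ln^2n)$ pairs $(r,u)$. The total probability is $o(1)$. We can thus fix labels with the required frequencies such that every test sequence satisfies
$$\begin{aligned}
\#\{0\le t\le n:|\psi_t|>u/2\}
&\le h(1+6rL\ln n)+2\sum_{t=h}^n\pi_t(\psi)\\
&\le\frac{Ck\ln^3n}{u^2}+2\sum_{t=h}^n\pi_t(\psi).
\end{aligned}\tag{20}$$
Below, conditional expectations given $i_1,\dots,i_{t-h}$ still denote averages over $h$ fresh random labels.

*Step 2: averages over separated sets.* Let $J$ consist of $n^4$ binary vectors of weight at most $2r$, with mutual Hamming distances in $[r,k/2]$. For arbitrary signs $\sigma_s$, put
$$\bar\psi_t=\frac1{|J|}\sum_{s\in J}\sigma_s\chi_t(s).$$
We claim that
$$\sum_{t=0}^n\bar\psi_t^2\le Ck\ln^4n.\tag{21}$$

If $s,s'\in J$ are at distance $d>0$, then
$$\big|E[\chi_t(s)\chi_t(s')\mid i_1,\dots,i_{t-h}]\big|=(1-2d/k)^h\le n^{-4}.$$
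The conditional second moment of $\bar\psi_t$ is therefore at most $2n^{-4}$. For each $u$ as above, the conditional probability of $|\bar\psi_t|>u/4$ is then at most $32n^{-3}$.

Form a random test sequence $\psi$ by drawing $L$ elements of $J$ independently and uniformly, together with their signs. For any label sequence and any $t$, Hoeffding's inequality gives
$$\Pr_\psi\{|\psi_t-\bar\psi_t|>u/4\}\le2e^{-Lu^2/32}\le2n^{-2}.$$
Averaging over the fresh labels yields $E_\psi\pi_t(\psi)\le2n^{-2}+32n^{-3}$. For large $n$, some test sequence consequently satisfies both $\sum_t\pi_t(\psi)\le1$ and, at the fixed labels, $|\psi_t-\bar\psi_t|\le u/4$ for all $t$. By (20),
$$\#\{t:|\bar\psi_t|>u\}\le Cku^{-2}\ln^3n.$$
Each of the $O(\ln n)$ ranges $u<|\bar\psi_t|\le2u$ thus contributes at most $Ck\ln^3n$ to the sum in (21). The terms with $|\bar\psi_t|\le2n^{-1/2}$ contribute at most $8$. This proves the claim.

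*Step 3: reduction to separated sets.* Suppose that, for some $z$, the set $J_0$ of indices with $|s|\ge3k/4$ and $|z^{\rm T}x_s|>\beta\|z\|$ has more than $j$ elements.

For some $r$ as above, a Hamming ball of radius $2r$ contains $n^4$ points of $J_0$ with mutual distances at least $r$. Otherwise, taking maximal separated subsets, the part of $J_0$ in any ball of radius $2r$ could be covered by fewer than $n^4$ balls of radius $r-1$. Iterating from $2r=2^{\lceil\log_2k\rceil}$ down to $r=1$ would give $|J_0|\le j$.

Let $J$ be such a set of $n^4$ points, and let $s^0$ be the center of the ball. The mutual distances in $J$ are at most $k/2$, because all weights are at least $3k/4$. Define $\bar\psi$ using $\sigma_s=\operatorname{sign}(z^{\rm T}x_s)$. Since $\chi_t(s)=\chi_t(s^0)\chi_t(s\oplus s^0)$, translation by $s^0$ modulo two leaves $|\bar\psi_t|$ unchanged. Hence (21) applies, and
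$$\beta^2<\Big\|\frac1{|J|}\sum_{s\in J}\sigma_sx_s\Big\|^2=\frac1{4\nu}\sum_{t=1}^n(\bar\psi_{t-1}-\bar\psi_t)^2\le\frac1\nu\sum_{t=0}^n\bar\psi_t^2\le\frac{Ck^2\ln^4n}n.$$
This is a contradiction if the constant in $\beta$ is large enough. □

It remains to make these vectors the solutions of an LS problem.

**Theorem 5.** *Let $n$ be large and $\ln^2n\le\kappa\le n$. There is a $\kappa$-regular set $\mathcal X\subset\mathbb R^n$ with the following property. For every $N$ there is a problem on $\mathcal X$, with $A(\delta)$ of full column rank for all $\delta$, whose unique empirical minimizer satisfies, with probability at least $3/4$,*
$$\hat x_N\in\mathcal X,\qquad\operatorname{err}(\hat x_N)\ge c\min\Big\{1,\frac{\sqrt{\kappa n}}{N\ln^2n}\Big\}.$$

**Proof.** Take $k=\lfloor c_0\sqrt{\kappa n}/\ln^2n\rfloor$ and $q=1+\kappa/4$, and apply Lemma 4 to the family of Lemma 6. Since $\ln(2j)\le C\ln^2n$, we have $\Lambda\le C$, with $C$ independent of $c_0$. Also $\beta\le Cc_0\sqrt\kappa$. For small $c_0$, the set (12) is therefore $\kappa$-regular.

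Let $\Pi_i$ now be the orthogonal projector onto the coordinates with label $i$, and put $\Pi_0=0$. By (19),
$$s_i/2\le\|\Pi_ix_s\|^2\le2s_i.\tag{22}$$
In particular, $\|\Pi_ix\|\le1+\sqrt2\Lambda$ on $\mathcal X$.

For $x\in\mathbb R^n$, with coordinates $(x)_t$, define
$$v_0=\frac1{4\sqrt\nu},\qquad v_t=v_{t-1}-(x)_t.$$
Use the distribution (16) and the residual
$$f(x,\delta)=\|\Pi_\delta x\|^2+\sum_{t=1}^n\tau^t(v_t+v_{t-1})^2,$$
where $\tau\in(0,1)$ will be small. The map $x\mapsto(v_t+v_{t-1})_{t=1}^n$ is affine, and its linear part is triangular with diagonal entries $-1$. Thus $f$ is an LS residual whose matrix has full column rank. For small $\tau$, we may take $V=(1+\sqrt2\Lambda)^2+1$.

Both $\phi$ and $\hat\phi$ have the form
$$\sum_{t=1}^n\big[w_t(v_t-v_{t-1})^2+\tau^t(v_t+v_{t-1})^2\big],$$
where $w_t$ is, respectively, the probability or the empirical frequency of the label $i_t$. We minimize by backward recursion. Given $v_t$, the minimum of the terms with index greater than $t$ is $\eta_tv_t^2$ for some $\eta_t\ge0$. Holding the later states equal to $v_t$ shows that $\eta_t\le4\tau^{t+1}/(1-\tau)$. The minimizer satisfies
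$$v_t=\frac{w_t-\tau^t}{w_t+\tau^t+\eta_t}\,v_{t-1}.$$
As $\tau\to0$, this gain tends to $1$ if $w_t>0$, and to $-1$ if $w_t=0$.

For $\phi$, all $w_t$ are positive, so $x^*\to0$. For $\hat\phi$, we have $w_t=0$ exactly when $\hat s_{i_t}=1$. Hence $v_t\to v_0\chi_t(\hat s)$ and $\hat x_N\to x_{\hat s}/2$.

The origin is an interior point of $\mathcal X$, and on the event in (17) so is $x_{\hat s}/2$. On that event, (22) gives
$$\lim_{\tau\to0}[\phi(\hat x_N)-\phi(x^*)]=\frac{\rho}{4k}\|x_{\hat s}\|^2\ge\frac{3\rho}{32}.$$
There are finitely many samples of size $N$. A single $\tau>0$ therefore ensures $x^*\in\mathcal X$ and, throughout the event in (17), $\hat x_N\in\mathcal X$ and $\phi(\hat x_N)-\phi(x^*)\ge\rho/16$. □

**Remark 3.** Take $\kappa=\ln^2n$. The unique LS solution can then have constant relative error with order $\sqrt n/\ln n$ samples. By (11), SG reaches any fixed accuracy and confidence with $O(\ln^2n)$ samples, for every problem on the same set. This is a comparison of sample sizes only. We do not claim that $\omega$ can be evaluated efficiently, and the matrices in this example are badly conditioned.

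## 6. Conclusions

For LSSU on a $\kappa$-regular symmetric convex body, the term that is linear in $n$ in the general convex theory can be replaced by $\sqrt{\kappa n}/\varepsilon$. In the parameter range of Theorem 4, the resulting guarantee for all accepted minimizers is optimal up to an absolute constant. For $\kappa\ge\ln^2n$, requiring a unique minimizer can reduce the square-root term by at most a factor of order $\ln^2n$.

Two gaps remain. For fixed $\kappa>1$, we have located the worst-case exponent of $n$ only between $1/2-1/(2\kappa)$ and $1/2$. We also do not know whether the logarithmic loss in Theorem 5 is necessary.

## References

[1] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463–482.

[2] A.S. Bandeira, S. Gopi, H. Jiang, K. Lucca, T. Rothvoss, A geometric perspective on the injective norm of sums of random tensors, arXiv:2411.10633, 2024.

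[3] Y. Bartal, N. Linial, M. Mendel, A. Naor, On metric Ramsey-type phenomena, Ann. of Math. 162 (2005) 643–709.

[4] J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

[5] P.J. Bickel, Y. Ritov, A.B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009) 1705–1732.

[6] T. Burla, R. Livni, All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension, arXiv:2602.08350, 2026.

[7] G. Calafiore, F. Dabbene, Near optimal solutions to least-squares problems with stochastic uncertainty, Systems Control Lett. 54 (2005) 1219–1232.

[8] D. Carmon, R. Livni, A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, arXiv:2311.05398, 2023.

[9] M. Cheraghchi, V. Guruswami, A. Velingker, Restricted isometry of Fourier matrices and list decodability of random linear codes, SIAM J. Comput. 42 (2013) 1888–1914.

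[10] D. Divsalar, H. Jin, R.J. McEliece, Coding theorems for "turbo-like" codes, in: Proceedings of the 36th Allerton Conference on Communication, Control, and Computing, 1998.

[11] V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, in: Advances in Neural Information Processing Systems, vol. 29, 2016.

[12] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, Rev. Mat. Iberoam. 24 (2008) 1075–1095.

[13] S.M. Kakade, K. Sridharan, A. Tewari, On the complexity of linear prediction: risk bounds, margin bounds, and regularization, in: Advances in Neural Information Processing Systems, vol. 21, 2008.

[14] T.L. Lai, C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982) 154–166.

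[15] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. 19 (2009) 1574–1609.

[16] Yu. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. 120 (2009) 221–259.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan, Stochastic convex optimization, in: Proceedings of the 22nd Conference on Learning Theory, 2009.

[18] N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, Ann. Probab. 41 (2013) 3081–3111.

[19] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[20] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.
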